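# Minimax exponents for the non-parametric estimation of an average treatment effect when a small sufficient set of covariates is unknown

Claude

*Autonomous unpublished manuscript*

Running headline: The price of an unknown minimal set of covariates

## Abstract

Covariate selection is meant to free non-parametric estimators of treatment effects from the curse of dimensionality. We determine how far it can do so in a smoothness model. Treatment is unconfounded given a fixed number $d$ of continuous covariates, and outcomes are bounded. The covariate density, propensity score and outcome regressions are periodic and Hölder of known order $s$, and the density and treatment probabilities are bounded away from zero. The propensity score depends on at most $a$ covariates and each outcome regression on at most $b$. These two groups are independent given a set of at most $k$ covariates, where $1\le k<4s$. The bounds $a,b,k$ are known, but the sets are not. Knowing the last set would allow $\sqrt n$-consistent estimation. We show that without this knowledge, for $d>a+b$ and, say, $a\le b$, the minimax exponent is
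$$\min\Big\{\frac12,\ \frac{4s+2sa/b}{4s+a}\Big\}.$$
Uniform $\sqrt n$-consistency is possible if $4s>ab/(a+b)$ and impossible if $4s<ab/(a+b)$, even when one covariate suffices for unconfoundedness. The upper bound needs neither faithfulness nor a minimal strength of association. The lower bound holds among distributions that are faithful to a graph without latent variables.

Key words: Collider, covariate selection, minimal sets of covariates, minimax rate, unconfoundedness.

## 1 Introduction

Suppose that a binary treatment is unconfounded given many observed covariates. If the relevant functions have smoothness $s$ and $m$ covariates are controlled for, then without further structure the average treatment effect cannot be estimated faster than $n^{-\min\{1/2,\,4s/(4s+m)\}}$ (Robins et al., 2009). Higher-order estimators attain this rate under conditions on the covariate density (Robins et al., 2008, 2017), and $\sqrt n$-consistency is available when $m<4s$ (Liu et al., 2017). There is thus much to gain from making $m$ small.

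De Luna, Richardson and Waernbaum (2008) proposed a reduction in two steps; see also de Luna, Waernbaum and Richardson (2011). The first step keeps the covariates that predict treatment, and the second keeps those among them that predict the outcome. The order may be reversed. They proved that the resulting sets are identified and, under a graphical assumption, minimal. Their asymptotic argument for using these sets treats them as known, and they point out that uniformly consistent selection needs further conditions, such as strong faithfulness (Robins et al., 2003; Zhang and Spirtes, 2003). This leaves open the question behind the procedure: how much of the gain from a small sufficient set remains when the set is unknown?

Later work is reviewed by Guo, Lundborg and Zhao (2022). Uniformly valid inference after selection is available when both regressions can be estimated accurately enough, for instance under sparsity (Belloni, Chernozhukov and Hansen, 2014; Farrell, 2015). Those results exploit the first step of the reduction. Luo, Qin and Zhu (2024) consistently recover all sufficient sets under Gaussian or Gaussian copula models for the covariates. Closest to our question, Choo et al. (2024) bound the sample size needed to find and use a small set of discrete covariates. Their upper bounds depend on the alphabet size of the initial set. None of these papers gives the best attainable rate.

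We find the exponent of that rate when the unknown set is small enough for $\sqrt n$-consistency, had it been known. Suppose for illustration that the treatment and the outcome each depend on $m$ out of more than $2m$ covariates. The first step of the reduction suggests the exponent $4s/(4s+m)$, capped at $1/2$, and the second suggests $1/2$. The true exponent is $\min\{1/2,\ 6s/(4s+m)\}$. The mere existence of a small sufficient set therefore doubles the dimension compatible with $\sqrt n$-consistency, from $4s$ to $8s$. Beyond that point, not knowing the set costs a power of $n$, because a confounder cannot be told from a collider.

Section 2 gives the assumptions and Section 3 the results. Section 4 constructs the estimator, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Assumptions and sets of covariates

### 2.1 The model

We observe $n$ independent copies of $(\mathbf X,T,Y)$, where $T\in\{0,1\}$, $Y=Y_T$, and the potential outcomes satisfy $|Y_0|,|Y_1|\le1$. The estimands are
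$$\beta=E(Y_1-Y_0),\qquad \gamma=E(Y_1-Y_0\mid T=1).$$
The vector $\mathbf X$ has density $f$ on the torus $(\mathbb R/\mathbb Z)^d$, and $X_A$ is its subvector indexed by $A$. Put $\pi_j(x)=\Pr(T=j\mid\mathbf X=x)$ and $\mu_j(x)=E(Y_j\mid\mathbf X=x)$. Fix $s>0$, $M>2$ and integers $1\le k\le\min(a,b)$. The class $\mathcal P$ consists of the laws such that, for $j=0,1$:

(A.1) $Y_j\perp\!\!\!\perp T\mid\mathbf X$.

(A.2) The functions $f,\pi_j,\mu_j$ have Hölder norm $\|\cdot\|_{C^s}$ at most $M$, and $f,\pi_j\ge1/M$.

(A.3) There are sets $A,B,C$, with $|A|\le a$, $|B|\le b$ and $|C|\le k$, such that $\pi_j$ depends only on $x_A$, $\mu_j$ depends only on $x_B$, and $X_A\perp\!\!\!\perp X_B\mid X_C$.

The sets may overlap and may depend on $j$. No independence is required of the remaining covariates, so a superset of $C$ need not remove confounding. The restriction $k\le\min(a,b)$ loses nothing, because the independence in (A.3) always holds with $C=A$ or $C=B$. Estimators may depend on $(a,b,k,s,d,M)$, but not on the sets.

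### 2.2 Relation to minimal sets

Following de Luna et al. (2008), let $\mathbf X_T$ and $\mathbf X_j$ be the smallest sets of covariates given which $T$ and $Y_j$, respectively, are independent of the other covariates. Let $\mathbf Q_j$ be the smallest subset of $\mathbf X_T$ with $Y_j\perp\!\!\!\perp\mathbf X_T\mid\mathbf Q_j$. Let $\mathbf Z_j$ be the smallest subset of $\mathbf X_j$ with $T\perp\!\!\!\perp\mathbf X_j\mid\mathbf Z_j$. Call $C$ *sufficient* if $Y_j\perp\!\!\!\perp T\mid X_C$. Those authors show that $\mathbf Q_j$ and $\mathbf Z_j$ are minimal sufficient sets under the following condition, which is their (A.6).

(A.4) For each $j$, the law of $(Y_j,T,\mathbf X)$ is a margin of a law faithful to a directed acyclic graph (DAG). In this graph, a covariate that no set of other covariates d-separates from $T$ is an ancestor of $T$, and likewise for $Y_j$.

**Proposition 1** *Under (A.1), (A.2) and (A.4), every sufficient set $C$ satisfies $\mathbf X_T\perp\!\!\!\perp\mathbf X_j\mid X_C$. Hence (A.3) holds if $|\mathbf X_T|\le a$, $|\mathbf X_j|\le b$, and $\mathbf Q_j$, $\mathbf Z_j$ or any other sufficient set has at most $k$ elements.*

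Proof. Marginalizing the latent variables gives an ancestral graph with the same independences (Richardson and Spirtes, 2002, Thm 4.18). In it $T$ and $Y_j$ are not adjacent, by (A.1), and all their neighbours are parents, by (A.4). By faithfulness the parent sets are $\mathbf X_T$ and $\mathbf X_j$. A common parent must belong to $C$.

Suppose that a path connects a parent of $T$ to a parent of $Y_j$ given $C$, both parents being outside $C$. The path avoids $T$ and $Y_j$, which could only be colliders without proper descendants. Adding one edge at each end then connects $T$ to $Y_j$ given $C$, a contradiction. ■

Luo et al. (2024) use a similar relation for linear reductions of the covariates.

Now fix $j$, and write $S=1\{T=j\}$, $g=f\pi_j$, $m_1=\min(a,b)$ and $m_2=\max(a,b)$. Label the two triples $(1/\pi_j,\,A,\,1)$ and $(\mu_j,\,B,\,SY)$ as $(h_i,A_i,H_i)$, $i=1,2$, in such a way that $|A_i|\le m_i$. For bounded $u$,
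$$E\{H_iu(\mathbf X)\}=\int gh_iu,\qquad E\{Su(\mathbf X)\}=\int gu,\qquad E(Y_j)=\int gh_1h_2 .$$
Let $I_F$ denote Lebesgue integration over the coordinates outside $F$.

**Lemma 2** *Under (A.1–A.3), if $u_i$ is bounded and depends only on $x_{A_i}$, $i=1,2$, then*
$$\int gu_1u_2=\int\frac{I_C(gu_1)\,I_C(gu_2)}{I_Cg}.$$

Proof. Multiplying $f$ by a positive function of $x_A$ preserves the independence in (A.3). It therefore holds under the density proportional to $g$, for which the conditional mean of $u$ given $X_C$ is $I_C(gu)/I_Cg$. ■

With $u_i=h_i$, the lemma says that adjustment for $X_C$ identifies $E(Y_j)$. If $C$ were known and $k<4s$, the results cited in Section 1 would thus give $\sqrt n$-consistency.

## 3 Results on attainable rates

Define
$$d_*=\frac{ab}{a+b},\qquad \rho=\min\Big\{\frac12,\ \frac{4s+2s\,m_1/m_2}{4s+m_1}\Big\}.$$
Then $\rho=1/2$ if and only if $4s\ge d_*$.

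**Theorem 3** *Assume $k<4s$.*

*(i) If $4s>d_*$, there is an estimator with $\hat\beta-\beta=O_p(n^{-1/2})$ uniformly over $\mathcal P$. Its Wald intervals have length $O_p(n^{-1/2})$ and asymptotically nominal coverage, uniformly over the laws in $\mathcal P$ with $\mathrm{var}(Y_1\mid\mathbf X)\ge1/M$.*

*(ii) If $4s\le d_*$, then for every $\eta>0$ there is an estimator with $\hat\beta-\beta=O_p(n^{-\rho+\eta})$ uniformly over $\mathcal P$.*

*The same rates are attainable for $\gamma$.*

The proof is given in Section 4 and Appendix A.

**Theorem 4** *Assume $d>a+b$. For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P}\ P\big(|\hat\beta-\beta|>n^{-\rho-\eta}\big)\ge\tfrac12,$$
*and likewise for $\gamma$. The bound remains true when the supremum is over the laws that satisfy (A.1), (A.2) and (A.4) without latent variables, together with either one of the following conditions for $j=0,1$:*

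*(i) $|\mathbf X_T|\le a$, $|\mathbf X_j|\le b$, and some set of at most one covariate is sufficient;*

*(ii) $|\mathbf X_T|\le a+1$, $|\mathbf X_j|\le b+1$, and $|\mathbf Q_j|,|\mathbf Z_j|\le1$.*

The proof is given in Appendix B. For $k<4s$ and $d>a+b$, the two theorems show that $\rho$ is the minimax exponent. Within this range it depends on neither $k$ nor $d$.

**Example 5** *The simulations of de Luna et al. (2008) have set sizes $d=10$, $a=5$, $b\le6$ and $k=3$. With these sizes, unstructured adjustment needs $s\ge5/2$ for uniform $\sqrt n$-consistency when all covariates are used, and $s\ge5/4$ when $\mathbf X_T$ is used. By Theorem 3, $s>3/4$ is enough, with no set known. In contrast, take $s=2$, $a=b=24$, $k=1$ and $d\ge49$. The exponent is $1/4$ for unstructured adjustment for 24 covariates and $1/2$ with $C$ known. The minimax exponent is $3/8$.*

Condition (A.4) was introduced to guarantee minimality. The next result shows that it also matters for estimation: without it, or (A.3), small sets from the second step give no improvement on the exponent of an unstructured problem in $a$ covariates.

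**Proposition 6** *Let $d>a>4s$. Consider the laws satisfying (A.1) and (A.2) with $|\mathbf X_T|\le a$, $|\mathbf X_j|\le a+1$ and $\min(|\mathbf Q_j|,|\mathbf Z_j|)\le1$ for $j=0,1$. Over these laws, the bound of Theorem 4 for $\beta$ holds with $4s/(4s+a)$ in place of $\rho$.*

The proof is given in Appendix B.

## 4 Covariate selection and estimation

The following heuristic explains the exponent. Estimate $h_i$ up to frequency $N_i$, leaving a residual of size $N_i^{-s}$. By Lemma 2, the bias of a doubly robust estimator involves only the conditional means of the two residuals given $X_C$. Averaging an oscillating residual against a smooth density gains another factor $N_i^{-s}$. This suggests a bias of $(N_1N_2)^{-2s}$, against a variance of $n^{-1}\prod_i(1+N_i^{m_i}/n)$. Optimizing gives $\rho$.

A proof must also handle the unknown sets $A_i$, their overlap with $C$, and the unknown density. We use undersmoothing on separate folds, as in Newey and Robins (2018), and a truncated higher-order expansion in the spirit of Robins et al. (2008). Judging covariates by their effect on bias is also the idea behind collaborative estimation (van der Laan and Gruber, 2010).

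### 4.1 Preliminary results

Choose $\sigma$ with $k<4\sigma<4s$, then a small $\varepsilon>0$, and put $\nu=n^{1-\varepsilon}$.

*Case I, $4s>d_*$.* Require also $4\sigma>d_*$. Put $t=0$, $N=n^{(1/2+\varepsilon)/(2\sigma)}$ and $N_i=N^{d_*/m_i}$.

*Case II, $4s\le d_*$.* Put $\rho_\sigma=(4\sigma+2\sigma m_1/m_2)/(4\sigma+m_1)$, which is less than $1/2$. Put $t=1-2\rho_\sigma$, $N_1=\nu^{(1+t)/m_1}$, $N_2=\nu^{1/m_2}$ and $N=N_1N_2$.

Let $\Delta=N^{-2\sigma}$. This equals $n^{-1/2-\varepsilon}$ in Case I and $\nu^{-\rho_\sigma}$ in Case II. With $t_1=t$ and $t_2=0$, in both cases and for small $\varepsilon$,
$$N=N_1N_2,\qquad N_i^{m_i}\le\nu^{1+t_i},\qquad N^k\le\nu^{1-t},\qquad \nu^t/n\le n^{2\varepsilon}\Delta^2. \tag{1}$$
Also $N_1\ge N_2\ge n^{c_0}$, with $c_0>0$ independent of $\varepsilon$.

Constants in $\lesssim$ depend on neither $n$ nor the law, and all $o(\cdot)$ terms are uniform over $\mathcal P$. The symbol $\ell$ stands for $1$ in Case I. In Case II it stands for a power of $\log n$ that may change between occurrences.

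For a frequency $\xi\in\mathbb Z^d$, let $|\xi|$ be its maximum norm and $|\xi|_0$ its number of non-zero coordinates. Let $p(\xi)$ and $q(\xi)$ be its largest and $(k+1)$th largest absolute coordinates, each rounded up to an element of $\{1,2,4,\dots\}$; take $q=1$ if $d=k$. Put $\kappa=1-\log N_2/\log N_1\in[0,1)$ and
$$\tau=\max(1,p/N_2)^{\kappa\sigma},\qquad \lambda_1=N_1^{2\sigma}/\tau,\qquad \lambda_2=N_2^{2\sigma}\tau .$$
Each $\lambda_i/p^\sigma$ is strictly decreasing in $p$ and equals one at $p=N$. It follows that
$$\lambda_1\lambda_2=\Delta^{-1},\qquad \lambda_i\ge\max(p,N_2^2)^\sigma\ \text{ if }p\le N,\qquad \lambda_i<p^\sigma\ \text{ if }p>N. \tag{2}$$
Finally, define
$$\omega_i(\xi)=\sup_{|\zeta|_0\le k}\lambda_i(\zeta)\,(1+|\xi-\zeta|)^{-\sigma}.$$
If $u$ has Fourier coefficients $u_\xi$ and $w$ is a weight, write $\|u\|_{(w)}^2=\sum_\xi w(\xi)^2|u_\xi|^2$.

**Lemma 7** *For each weight $w\in\{1,p^\sigma,\lambda_i,\omega_i\}$,*
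$$\|hu\|_{(w)}\lesssim\|h\|_\infty^{1-\sigma/s}\,\|h\|_{C^s}^{\sigma/s}\,\|u\|_{(w)} .$$

The proof is given in Appendix A. Taking $u=1$ gives $\|h\|_{(p^\sigma)}\lesssim\|h\|_{C^s}$.

Split the sample into a fixed number of folds of equal size. Each empirical mean $\mathbb P_n$ below uses a new fold. On the first fold compute a kernel estimate of $g$. Replace it by the nearest element $g_0$ of a finite $1/n$-net, in supremum norm, of the functions $g$ allowed by (A.2). For some fixed $c>0$, with probability tending to one uniformly,
$$\|g_0-g\|_\infty\le n^{-c},\qquad \|g_0\|_{C^s}\lesssim1,\qquad g_0\ge M^{-2}. \tag{3}$$
From now on we condition on such a $g_0$. For a random function $u$, put
$$v_{\rm pt}(u)=\sup_x\mathrm{var}\,u(x),\qquad v_{\rm op}(u)=\sup_{\|\phi\|_2\le1}\mathrm{var}\int u\phi .$$

**Proposition 8** *Under (A.1–A.3) and (3), there is an estimator $\hat h_i$, using a fixed number of folds and no knowledge of the sets, whose mean $\bar h_i$ and variances satisfy*
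$$\|h_i-\bar h_i\|_{(\omega_i)}+\|\bar h_i\|_{(p^\sigma)}+\|\bar h_i\|_\infty\lesssim\ell,\qquad v_{\rm pt}(\hat h_i)=o(\ell\nu^{t_i}),\qquad v_{\rm op}(\hat h_i)\lesssim\ell\nu^{t_i}/n .$$

The construction and proof are given in Appendix A.

### 4.2 The algorithm

Let $J_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}I_{F'}$. This is the projection on the frequencies whose support is exactly $F$. Let $\Gamma=\{\xi:|\xi|_0\le k,\ p(\xi)\le N\}$.

The algorithm in Table 1 retains a group of covariates only if its component is detectably associated with some set of at most $k$ covariates. It never tries to find $C$.

Table 1: Estimation of $E(Y_j)$

| Step | Operation |
|---|---|
| 1 | For $i=1,2$, $F\subseteq\{1,\dots,d\}$ and $\xi\in\Gamma$, compute $c_\xi=\mathbb P_n\{S\,(J_F\hat h_i)(\mathbf X)\exp(-2\pi\sqrt{-1}\,\xi\cdot\mathbf X)\}$. Compute an independent copy $c'_\xi$, using a new copy of $\hat h_i$. |
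| 2 | Put $D_{iF}=\mathrm{Re}\sum_{\xi\in\Gamma}\lambda_i(\xi)^2c_\xi\overline{c'_\xi}$. Let $\hat A_i$ be the union of the sets $F$ with $D_{iF}>n^{\varepsilon/2}$. |
| 3 | With new, mutually independent copies of $\hat h_1$ and $\hat h_2$, put $\hat w_i=I_{\hat A_i}\hat h_i$. |
| 4 | Return $\mathbb P_n\hat\varphi_j$, where $\hat\varphi_j=H_1\hat w_2(\mathbf X)+H_2\hat w_1(\mathbf X)-S\hat w_1(\mathbf X)\hat w_2(\mathbf X)$. |

Use the same last fold for both values of $j$, and set $\hat\beta=\mathbb P_n(\hat\varphi_1-\hat\varphi_0)$. Its standard error is the usual one for a sample mean on that fold.

### 4.3 Proof of Theorem 3

*Selection.* Define the seminorm $[u]_i^2=\sum_{\xi\in\Gamma}\lambda_i^2|(gu)_\xi|^2$. Since $\lambda_i\le\omega_i$ on $\Gamma$, Lemma 7 gives $[u]_i\lesssim\|u\|_{(\omega_i)}$. By construction, $E(D_{iF})=[J_F\bar h_i]_i^2$.

Put $v=\ell\nu^t/n$. Condition on $\hat h_i$ and use Proposition 8 and Parseval's identity. This shows that the covariance matrix of $(c_\xi)_{\xi\in\Gamma}$ has operator norm $\lesssim v$. Separating the linear and bilinear terms in $D_{iF}$ then gives
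$$\mathrm{var}(D_{iF})\lesssim\delta_n[J_F\bar h_i]_i^2+\delta_n^2,\qquad \delta_n=v\Big(\sum_\Gamma\lambda_i^4\Big)^{1/2}.$$
By (2), $\lambda_i\le\Delta^{-1}\max(p,N_2^2)^{-\sigma}$ on $\Gamma$. There are $O(p^k)$ frequencies in $\Gamma$ with a given value of $p$. Hence (1) yields $\delta_n\lesssim\ell n^{2\varepsilon}N_2^{k-4\sigma}$, which tends to zero for small $\varepsilon$.

If $F\not\subseteq A_i$, then $J_Fh_i=0$, and so $[J_F\bar h_i]_i\lesssim\|\bar h_i-h_i\|_{(\omega_i)}\lesssim\ell$. There are finitely many sets $F$. By Chebyshev's inequality, with probability tending to one uniformly,
$$\hat A_i\subseteq A_i,\qquad [J_F\bar h_i]_i^2\le2n^{\varepsilon/2}\ \text{ for all }F\not\subseteq\hat A_i. \tag{4}$$
Condition on selected sets satisfying (4).

*Bias.* Put $w_i=I_{\hat A_i}\bar h_i$ and
$$u_i=h_i-w_i=(h_i-\bar h_i)+\sum_{F\not\subseteq\hat A_i}J_F\bar h_i .$$
Then $u_i$ depends only on $x_{A_i}$, and $[u_i]_i\lesssim n^{\varepsilon/4}$. Splitting the frequencies at $p=N$ and using (2),
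$$\|I_C(gu_i)\|_{(\lambda_i)}\le[u_i]_i+\|gu_i\|_{(p^\sigma)}\lesssim n^{\varepsilon/4},\qquad \|I_C(gu_i)\|_2\lesssim n^{\varepsilon/4}N_2^{-2\sigma}=o(1). \tag{5}$$
Apply Lemma 2, then the Cauchy–Schwarz inequality with $\lambda_1\lambda_2=\Delta^{-1}$, and then Lemma 7 to the multiplier $1/I_Cg$. This gives
$$\Big|\int gu_1u_2\Big|\le\Delta\,\|I_C(gu_1)\|_{(\lambda_1)}\,\Big\|\frac{I_C(gu_2)}{I_Cg}\Big\|_{(\lambda_2)}\lesssim\Delta n^{\varepsilon/2}. \tag{6}$$

*Variance.* The functions $z_i=\hat w_i-w_i$ are independent and centred, and $z_i$ depends only on $x_{A_i}$. Given them, the mean of $\hat\varphi_j$ is
$$E(Y_j)-\int g(u_1-z_1)(u_2-z_2).$$
By Lemma 2, $\int gz_1u_2=\int gz_1\,I_C(gu_2)/I_Cg$. This has variance $o(v)$ by (5), and so does $\int gu_1z_2$. The variance of $\int gz_1z_2$ is $\lesssim v_{\rm op}(\hat h_1)v_{\rm pt}(\hat h_2)=o(\ell v)$. Also $E(\hat\varphi_j^2)\lesssim\ell\nu^t$. Together with (6),
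$$\mathbb P_n\hat\varphi_j-E(Y_j)=O_p\{\Delta n^{\varepsilon/2}+\ell(\nu^t/n)^{1/2}\}.$$
In Case I this is $O_p(n^{-1/2})$. In Case II it is $O_p(n^{-\rho+\eta})$ once $\sigma$ is close to $s$ and $\varepsilon$ is small. The rates for $\gamma$ follow from $\gamma=\{E(Y)-E(Y_0)\}/\Pr(T=1)$.

*Intervals.* In Case I, define $\varphi_j$ like $\hat\varphi_j$, with $w_i$ in place of $\hat w_i$. It is uniformly bounded, and $E(\hat\varphi_j-\varphi_j)^2=o(1)$ by Proposition 8. The bounds above give
$$\hat\beta-\beta=(\mathbb P_n-E)(\varphi_1-\varphi_0)+o_p(n^{-1/2}),$$
and the sample variance is uniformly consistent for $\mathrm{var}(\varphi_1-\varphi_0)$.

Take $j=1$, and let $w$ be the function $w_i$ that corresponds to $1/\pi_1$. By (5), $\int gw=1+o(1)$. Conditioning on $(\mathbf X,T)$ shows that
$$\mathrm{var}(\varphi_1-\varphi_0)\ge M^{-1}\int gw^2\ge M^{-1}\Big(\int gw\Big)^2=M^{-1}+o(1).$$
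The Berry–Esseen theorem completes the proof. ■

## 5 Discussion

In the model studied here, the second step of covariate reduction has a value that can be stated exactly. For $k<4s$ and $d>a+b$, it lowers the dimension governing $\sqrt n$-consistency from $\min(a,b)$ to $ab/(a+b)$. When $ab/(a+b)>4s$, no procedure can uniformly match one that knows the minimal set. This is compatible with consistent selection at each fixed faithful law.

The estimator also shows that correct selection is unnecessary. The sets $\hat A_i$ may omit strong predictors, provided that the omitted components are nearly unrelated to every small set of covariates.

Several questions remain. We have not determined factors of order $n^{o(1)}$ when $4s\le d_*$, so $\sqrt n$-consistency at $4s=d_*$ is open. The upper bound does not cover $k\ge4s$, non-periodic functions, or unknown $(a,b,s)$. Finally, the estimator is built to establish a rate. It uses many folds, and no claim is made about its efficiency or its behaviour in small samples.

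## A Estimation of the nuisance functions

### A.1 Proof of Lemma 7

Each of the weights satisfies $w(\xi)\lesssim w(\xi')(1+|\xi-\xi'|)^\sigma$. Take a Littlewood–Paley decomposition $h=\sum_{r\ge0}h^{(r)}$. Here $h^{(r)}$ has frequencies of norm at most $2^{r+1}$, and
$$\|h^{(r)}\|_\infty\lesssim\min(\|h\|_\infty,\ 2^{-rs}\|h\|_{C^s}).$$
Let $P_l$ project on $\{\xi:2^l\le w(\xi)<2^{l+1}\}$, for $l\in\mathbb Z$. Then $P_{l'}(h^{(r)}P_lu)=0$ unless $l'-l\le r\sigma+O(1)$. Therefore
$$2^{l'}\|P_{l'}(h^{(r)}u)\|_2\le\|h^{(r)}\|_\infty\sum_{l:\ l'-l\le r\sigma+O(1)}2^{l'-l}\,2^l\|P_lu\|_2 .$$
Young's inequality for sequences gives $\|h^{(r)}u\|_{(w)}\lesssim2^{r\sigma}\|h^{(r)}\|_\infty\|u\|_{(w)}$. Sum over $r$, using $0<\sigma<s$. ■

### A.2 Sets of frequencies

Fix $i$, and write $m=m_i$ and $h=h_i$. Among the frequencies with $|\xi|_0\le m$, define
$$\Lambda^0=\{p\le N,\ q\le\nu^{t_i/m}\},\qquad \Lambda=\{p\le N_i\}\cup\{(pq)^\sigma\le\lambda_i\}.$$
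By (2), both are contained in $\{p\le N\}$.

**Lemma 9** *We have $|\Lambda^0|\lesssim\nu$, $|\Lambda|\lesssim\nu^{1+t_i}\log^2n$, and*
$$\omega_i\lesssim\lambda_iq^{-\sigma}+N_i^{2\sigma}p^{-\sigma}. \tag{7}$$
*In particular, $\omega_i\lesssim p^\sigma$ at every frequency outside $\Lambda$ with $|\xi|_0\le m$.*

Proof. There are $O(p^kq^{m-k})$ frequencies with $|\xi|_0\le m$ whose values of $p$ and $q$ do not exceed a given pair $(p,q)$. With (1), this handles $\Lambda^0$ and the part $\{p\le N_i\}$ of $\Lambda$.

In the rest of $\Lambda$, write $p=N_i^{1-\vartheta}N^\vartheta$ with $0\le\vartheta\le1$. The logarithm of $\lambda_i^{1/\sigma}/p$ is affine in $\vartheta$. It is at most $\log N_i$ at $\vartheta=0$, and it vanishes at $\vartheta=1$. Thus $q\le N_i^{1-\vartheta}$, and
$$p^kq^{m-k}\le(N_i^m)^{1-\vartheta}(N^k)^\vartheta\le\nu^{1+t_i}.$$
There are $O(\log^2n)$ pairs $(p,q)$.

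For (7), let $|\zeta|_0\le k$. Then $1+|\xi-\zeta|\gtrsim q(\xi)$. If $|\xi-\zeta|\le|\xi|/2$, we have $\lambda_i(\zeta)\lesssim\lambda_i(\xi)$, which gives the first term.

Otherwise $1+|\xi-\zeta|\gtrsim\max\{p(\xi),p(\zeta)\}$. For $i=1$, the bound $\lambda_1\le N_1^{2\sigma}$ gives the second term. For $i=2$, the weight $\lambda_2$ is non-decreasing in $p$ while $\lambda_2p^{-\sigma}$ decreases. This gives the bound $\lambda_2(\xi)p(\xi)^{-\sigma}$, which is at most the first term. ■

### A.3 Proof of Proposition 8

*Construction.* Let $\Pi=\sum_{|F|\le m}J_F$, $e=1-g/g_0$ and $e'=gh/g_0$. By (3), $e$ and $e'$ are bounded in $C^s$, and $\|e\|_\infty\lesssim n^{-c}$. Since $h=\Pi h=\Pi e'+\Pi(eh)$,
$$h=\sum_{r=0}^{r_0-1}(\Pi e)^r\,\Pi e'+(\Pi e)^{r_0}h, \tag{8}$$
where $\Pi e$ denotes the map $u\mapsto\Pi(eu)$. By (7), $\omega_i\lesssim np^\sigma$. Lemma 7 therefore allows us to fix $r_0$ so that the last term of (8) has $(\omega_i)$-norm $O(1)$.

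Unbiased estimates of $e$ and $e'$ are the signed measures
$$\hat e=dx-\mathbb P_n\{S\delta_{\mathbf X}/g_0(\mathbf X)\},\qquad \hat e'=\mathbb P_n\{H_i\delta_{\mathbf X}/g_0(\mathbf X)\},$$
where $\delta_x$ is a point mass.

Put $L=\lfloor t_i\log_2\nu\rfloor$. For $0\le l\le L$, let $G_l$ be convolution with a product of de la Vallée Poussin kernels of order $\lceil(2^l\nu)^{1/m}\rceil$. Each univariate kernel has bounded $L^1$ norm and supremum $O\{(2^l\nu)^{1/m}\}$. Moreover,
$$\|e-G_le\|_\infty+\|e'-G_le'\|_\infty\lesssim(2^l\nu)^{-s/m}. \tag{9}$$

Let $K_l$ be the Fourier projection on $\Lambda^0$ for $l<L$, and on $\Lambda^0\cup\Lambda$ for $l=L$. By Lemma 9 its rank is $O(2^l\nu\log^2n)$. Its frequency set is a disjoint union of $O(\log^dn)$ dyadic boxes, so its kernel has $L^1$ norm $O(\log^{2d}n)$.

For a function or measure $e$ and a continuous function $u$, define
$$\mathcal U_l[e]u=K_l(eu)+(\Pi-K_l)\{(G_le)u\},\qquad \mathcal V_l=\mathcal U_l-\mathcal U_{l-1},$$
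for $0\le l\le L$, with $\mathcal U_{-1}=0$. With $\hat e',\hat e_1,\hat e_2,\dots$ computed on separate folds, the estimator is
$$\hat h=\sum_{r=0}^{r_0-1}\ \sum_{l_0+\dots+l_r\le L}\mathcal V_{l_r}[\hat e_r]\cdots\mathcal V_{l_1}[\hat e_1]\,\mathcal V_{l_0}[\hat e']\,1 .$$
Call each summand a *chain*. By independence, $\bar h$ is obtained by removing the hats.

*Mean.* For functions $e$, define also $\mathcal U_{L+1}[e]u=\Pi(eu)$ and $\mathcal V_{L+1}=\mathcal U_{L+1}-\mathcal U_L$. Then
$$(\mathcal U_{L+1}-\mathcal U_l)[e]u=(\Pi-K_l)\{(e-G_le)u\},\qquad 0\le l\le L. \tag{10}$$
By Lemma 7, all the operators $\mathcal V_l[e]$ and $\mathcal V_l[e']$ are uniformly bounded for the weights $1$, $p^\sigma$ and $\omega_i$.

The functions $\mathcal U_l[e']1$ are uniformly bounded, by (9) and (10). The operators $\mathcal U_l[e]$ are uniformly bounded in supremum norm, because $\|e\|_\infty\log^{2d}n\to0$. There are $O(\ell)$ chains, so $\|\bar h\|_{(p^\sigma)}+\|\bar h\|_\infty\lesssim\ell$.

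Expand the sum in (8) using $\mathcal U_{L+1}=\sum_{l\le L+1}\mathcal V_l$. It remains to show that each chain with $l_0+\dots+l_r>L$ has $(\omega_i)$-norm $O(1)$. It is enough to show this for the function $u$ obtained at one stage of the chain, since the later operators are bounded.

Suppose first that some index equals $L+1$, and let $u$ be the function just after that factor. By (10), its frequencies lie outside $\Lambda$ and have $|\xi|_0\le m$. Lemma 9 gives $\|u\|_{(\omega_i)}\lesssim\|u\|_{(p^\sigma)}\lesssim1$.

Otherwise at least two indices are positive, so we are in Case II with $i=1$. Let $u$ be the function just after the last factor with a positive index. By (9) and (10), a factor with index $l\ge1$ has $L^2$ operator norm $\lesssim(2^l\nu)^{-s/m}$, and its output has no frequencies in $\Lambda^0$. Hence
$$\|u\|_2\lesssim(2^{L+1}\nu^2)^{-s/m}\le\nu^{-(2+t)\sigma/m}.$$
The frequencies of $u$ with $p>N$ lie outside $\Lambda$ and are treated as before. At its other frequencies $q>\nu^{t/m}$, so (7) gives $\omega_1\lesssim N_1^{2\sigma}q^{-\sigma}\le\nu^{(2+t)\sigma/m}$. Again $\|u\|_{(\omega_1)}\lesssim1$.

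*Variances.* Let $u$ be independent of $\hat e$, and put $\mathsf m=\sup_xE\,u(x)^2$. Write
$$\mathcal U_l[\hat e]u=\mathcal U_l[e]u+\mathcal U_l[\hat e-e]u .$$
The operator $\mathcal U_l[e]$ is bounded on $L^2$, and its kernel has uniformly bounded total variation. By duality and Minkowski's inequality, it increases $v_{\rm op}$ and $v_{\rm pt}$ by at most constant factors.

Given $u$, the second term is a centred average of bounded multiples of $\mathcal U_l[\delta_{\mathbf X}]u$, and $\mathbf X$ has bounded density. For $\|\phi\|_2\le1$,
$$\int\phi\ \mathcal U_l[\delta_z]u=u(z)(K_l\phi)(z)+G_l\{u\,(\Pi-K_l)\phi\}(z).$$
As a function of $z$, this has expected squared $L^2$ norm $\lesssim\mathsf m$. Next, uniformly in $x$,
$$\int E\{\mathcal U_l[\delta_z]u(x)\}^2dz\lesssim2^l\nu\,(\log n)^{4d}\,\mathsf m. \tag{11}$$
Indeed, $K_l(\delta_zu)$ contributes at most $\mathsf m$ times the rank of $K_l$. For the other part, write $\Pi-K_l=(\mathrm{Id}-K_l)\Pi$, and note that $\Pi$ is a fixed linear combination of the $I_F$ with $|F|\le m$. The root mean square of $I_F\{(G_l\delta_z)u\}(x)$ is at most a constant times $\mathsf m^{1/2}$ times the absolute product of the univariate kernels in the coordinates $F$. The square of that product has integral $O(2^l\nu)$. Applying $\mathrm{Id}-K_l$ costs a factor $O(\log^{4d}n)$, which proves (11).

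Since $\nu(\log n)^{4d}=o(n)$, the function $u'=\mathcal V_l[\hat e]u$ satisfies
$$v_{\rm op}(u')\lesssim v_{\rm op}(u)+\mathsf m/n,\qquad v_{\rm pt}(u')\lesssim v_{\rm pt}(u)+o(2^l)\,\mathsf m .$$
The same bounds hold for the first factor, where $u=1$. The means along a chain are uniformly bounded. By induction, a chain with index sum $\Sigma$ has $v_{\rm pt}=o(2^\Sigma)$ and $v_{\rm op}\lesssim2^\Sigma/n$. As $2^\Sigma\le2^L\le\nu^{t_i}$, summing over the chains completes the proof. ■

## B Lower bounds

Symbols introduced in Section 4 and Appendix A are redefined here. We compare two structures:
$$T\leftarrow U\leftarrow R\rightarrow V\rightarrow Y_1,\qquad\qquad T\leftarrow U\rightarrow R\leftarrow V\rightarrow Y_1. \tag{12}$$
The block $U$ has $a$ coordinates, $V$ has $b$, and $R$ is scalar. Any further covariates are independent and uniform, and will be ignored.

The second structure is the M-structure of Greenland, Pearl and Robins (1999). Comparing mixtures over random signs is standard (Birgé and Massart, 1995; Robins et al., 2009). The additional device here is to spread the dependence between $U$ and $V$ over many scales with alternating signs. Its observable traces then cancel, while its effect on $\beta$ does not.

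If $\rho=1/2$, take all variables independent, $\pi_1=1/2$, and binary outcomes with $E(Y_1)$ equal to $0$ or $3n^{-1/2-\eta}$. The total variation distance between the two samples tends to zero, which proves Theorem 4 in this case.

Assume from now on that $\rho<1/2$, so that $4s<d_*$. Put $t=1-2\rho$, fix a large integer $L$, and let $\delta=t/L$. Note that $\rho=2s\{(1+t)/m_1+1/m_2\}$.

### B.1 Construction

Let $\chi$ be smooth and compactly supported in $(-1,1)^a$, with $\sum_{z\in\mathbb Z^a}\chi(u-z)^2=1$. For $l=1,\dots,L$, take even integers $D_l\ge4$ with $D_l^a\asymp n^{1+l\delta}$, and set
$$\theta_l(u)=\sum_{z\in\mathbb Z^a}\varsigma_{lz}\,\chi(D_lu-z).$$
The $\varsigma_{lz}$ are fair signs. They are $D_l$-periodic in each coordinate of $z$, change sign when $D_l/2$ is added to $z_1$, and are otherwise independent. Thus the fields $\theta_l$ are independent, bounded and symmetric in law, with $E\theta_l(u)^2=1$ and $\|\theta_l\|_{C^s}\lesssim D_l^s$. They change sign under the *half shift* $u_1\mapsto u_1+1/2$.

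Construct $\theta'_l(v)$ independently in the same way, with $(D'_l)^b\asymp n^{1+l\delta}$. For a small constant $c$, put $\epsilon_l=cD_l^{-s}$ and $\epsilon'_l=c(D'_l)^{-s}$.

Define an $L\times L$ matrix by $\Omega_{ll'}=1$ if $l+l'=L+1$, $\Omega_{ll'}=-1$ if $l+l'=L$, and $\Omega_{ll'}=0$ otherwise. Every row and column other than the last sums to zero, and the sum of all entries is one. Put
$$\Delta=\min_{l+l'\le L+1}(\epsilon_l\epsilon'_{l'})^2\asymp n^{-\rho-2s\delta/m_2}. \tag{13}$$
With $\phi_l(r)=\sqrt2\cos(2\pi lr)$, define
$$\alpha(u)=2+\sum_l\epsilon_l\theta_l(u),\qquad \mu(v)=\sum_{l'}\epsilon'_{l'}\theta'_{l'}(v),$$
$$F(u,r)=\sum_l\epsilon_l\theta_l(u)\phi_l(r),\qquad G(v,r)=\sum_{l,l'}\frac{\Delta\,\Omega_{ll'}}{(\epsilon_l\epsilon'_{l'})^2}\,\epsilon'_{l'}\theta'_{l'}(v)\phi_l(r),$$
$$W(u,v)=\int FG\,dr=\Delta\sum_{l,l'}\Omega_{ll'}\,\frac{\theta_l(u)\theta'_{l'}(v)}{\epsilon_l\epsilon'_{l'}} .$$
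For $\iota=0,1$, let the covariates have density
$$f_\iota=\tfrac12\,\alpha\,\{(1+F)(1+G)-\iota W\}.$$
Given the covariates, let $T,Y_0,Y_1$ be independent, with $\pi_1=1/\alpha$, $Y_j\in\{-1,1\}$, $\mu_0=0$ and $\mu_1=\mu$.

We have $\int f_\iota\,dr=\frac12\alpha\{1+(1-\iota)W\}$. Averaging this over the half shift of $v$, and then over that of $u$, gives one. In particular $f_\iota$ integrates to one. For small $c$, (A.2) holds with strict inequalities.

When $\iota=0$, the density factorizes so that $U\perp\!\!\!\perp V\mid R$. When $\iota=1$, the density of $(U,V)$ is $\alpha(u)/2$, so $U\perp\!\!\!\perp V$. These are the two structures in (12), and both laws belong to $\mathcal P$.

The treatment effect is
$$\beta=\frac{1-\iota}2\int W\alpha\mu=\frac{1-\iota}2\,\Delta\sum_{l,l'}\Omega_{ll'}\,\frac{\int\theta_l\alpha}{\epsilon_l}\,\frac{\int\theta'_{l'}\mu}{\epsilon'_{l'}} .$$
Since the signs act locally, $\int\theta_l\theta_{l''}=1\{l=l''\}+O_p(n^{-1/2})$. Also $\epsilon_{l''}/\epsilon_l\lesssim n^{s/a}\le n^{1/4}$. The same bounds hold for the primed quantities, so each of the last two fractions tends to one in probability. Hence
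$$\beta=0\ \text{ if }\iota=1,\qquad \beta/\Delta\to\tfrac12\ \text{ in probability if }\iota=0. \tag{14}$$

### B.2 Comparison of the two structures

**Lemma 10** *Average the law of the $n$ observations over the signs. The total variation distance between the resulting mixtures for $\iota=0$ and $\iota=1$ tends to zero.*

Proof. Relative to the uniform law, one observation has density
$$p_\iota=\{(1+F)(1+G)-\iota W\}H,\qquad H=\begin{cases}1+Y\mu(V),&T=1,\\ \alpha(U)-1,&T=0.\end{cases}$$
For small $c$ this lies in $[1/2,2]$.

The *location* of an observation is $(U,V)$ modulo the two half shifts. By the averaging in Section B.1, locations are uniform whatever the signs and $\iota$. We may therefore condition on all locations without changing the law of the signs. The conditional density of the rest of an observation is still $p_\iota$.

Call two observations *$U$-neighbours at level $l$* if their $U$-locations are within maximum distance $2/D_l$. Otherwise their values of $\theta_l$ share no sign. Define $V$-neighbours in the same way. A *cluster* is a connected component of the graph joining all neighbours. Both conditional mixtures factorize over clusters.

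A given pair is joined with probability $O(n^{-1-\delta})$. Fix an integer $r_1>1/\delta$. Counting trees on $r_1+1$ vertices shows that some cluster has more than $r_1$ members with probability $O(n^{1-r_1\delta})=o(1)$.

Consider a cluster with at most $r_1$ members. By telescoping, the difference between its two mixture densities is a sum over its members $i$ of
$$E\{W(U_i,V_i)\,H^{(i)}\,\Phi_i\}. \tag{15}$$
Here the expectation is over the signs, $H^{(i)}$ is the value of $H$ at observation $i$, and $\Phi_i$ is a product of densities $p_0$ or $p_1$ at the other members.

First, (15) is $O(\Delta)$. Indeed, $H^{(i)}\Phi_i$ is a polynomial, with bounded degree and coefficients, in a bounded number of values of the fields $\epsilon_l\theta_l$ and $\epsilon'_{l'}\theta'_{l'}$. Multiply it by $\theta_l(U_i)\theta'_{l'}(V_i)$. By symmetry, only monomials containing both of these fields have non-zero expectation. Each contributes $O(\epsilon_l\epsilon'_{l'})$, which cancels the denominator in $W$.

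Second, let $x_i$ be the highest level at which $i$ has a $U$-neighbour, with $x_i=0$ if it has none. Define $y_i$ likewise for $V$. We claim that (15) vanishes when $x_i+y_i<L$.

The variables $\theta_l(U_i)$, $l>x_i$, and $\theta'_{l'}(V_i)$, $l'>y_i$, are independent of each other and of all other field values in (15). Let $E_*$ integrate them out. Each term of $W$ has $l+l'\ge L$ and so contains one of them. Therefore $E_*W=0$.

In $E_*(W\alpha)$, the terms with $l'>y_i$ vanish. If $l'\le y_i$ and $\Omega_{ll'}\ne0$, then $l>x_i$ and $E_*(\theta_l\alpha)=\epsilon_l$. Consequently
$$E_*(W\alpha)=\Delta\sum_{l'\le y_i}\frac{\theta'_{l'}(V_i)}{\epsilon'_{l'}}\sum_l\Omega_{ll'}=0,$$
because $y_i<L$. The row sums give $E_*(W\mu)=0$ in the same way. Thus $E_*(WH^{(i)})=0$, which proves the claim.

The $U$- and $V$-locations are independent, so $\Pr(x_i\ge l,\ y_i\ge l')\lesssim n^{-(l+l')\delta}$ for $0\le l,l'\le L$. The expected number of observations with $x_i+y_i\ge L$ is therefore $O(n^{1-t})$.

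Squared Hellinger distance is subadditive over products, and clusters of bounded size have densities bounded below. On the event that all clusters have at most $r_1$ members, the conditional squared Hellinger distance thus has expectation
$$O(\Delta^2n^{1-t})=O(n^{-4s\delta/m_2})=o(1),$$
by (13). The complementary event has probability $o(1)$. ■

### B.3 Proofs of Theorem 4 and Proposition 6

Proof of Theorem 4. By (14) and Lemma 10, every estimator errs by more than $\Delta/5$ with probability at least $1/2-o(1)$ under one of the two mixtures. Choose $L$ so large that $2s\delta/m_2<\eta$. This proves the bound for $\beta$ over $\mathcal P$.

In the construction $E(Y)=0$ and $\Pr(T=1)=1/2$. After exchanging the treatment labels, $\gamma$ therefore equals $-2$ times the former $\beta$. This proves the bound for $\gamma$.

It remains to make the laws faithful, for which we adapt the polynomial argument of Meek (1995). Each law of $(Y_1,T,\mathbf X)$ factorizes, with smooth positive conditional densities, according to one of the DAGs (12). Here the blocks $U$ and $V$ are complete, and an arrow between blocks stands for all edges between their members. Meek showed that every DAG has a faithful law on binary variables. Represent the two values of each covariate by smooth densities on disjoint arcs, and extend the conditional densities smoothly to all values of the parents.

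Now mix each of our conditional densities with the corresponding new one, giving the latter weight $\vartheta$. A conditional independence is an identity between products of marginal densities, and these are polynomials in $\vartheta$. If the DAG does not imply it, the identity fails at some point for $\vartheta=1$. It then fails there for all but finitely many $\vartheta$.

Faithful laws are thus obtained for arbitrarily small $\vartheta$. For each $n$ there are finitely many sign patterns, so $\vartheta$ can be chosen to preserve (A.2) and Lemma 10, and to change the estimands by $o(\Delta)$. The variable $Y_0$ stays independent of everything else.

The resulting laws satisfy (A.4) and condition (i). For condition (ii), add the edges $R\to T$ and $R\to Y_1$ to the first DAG before perturbing. Then $\mathbf Q_1=\mathbf Z_1=\{R\}$ under the first structure, and both sets are empty under the second. ■

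Proof of Proposition 6. Use the construction with $L=1$, without $V$, and with $t=\delta$ slightly larger than $(a-4s)/(a+4s)$. Keep $\alpha$ and $F$, and put
$$f=\tfrac12\alpha(1+F),\qquad \mu_1=c\Big\{\phi_1(r)-\iota\,\frac{\epsilon_1\theta_1(u)}{1+F}\Big\}.$$
For $\iota=0$ we have $\mathbf X_1=\{R\}$, so $|\mathbf Z_1|\le1$. For $\iota=1$ we have $E(Y_1\mid U)=0$. Since $Y_1$ is binary, $\mathbf Q_1$ is then empty. The effect is $\beta=\frac c2(1-\iota)\epsilon_1^2\int\theta_1^2$, and $p_0-p_1=c\,TY\epsilon_1\theta_1(U)$.

In the proof of Lemma 10, the terms corresponding to (15) are now $O(\epsilon_1^2)$ by symmetry, and they vanish for observations without neighbours. The Hellinger bound becomes $O(\epsilon_1^4n^{1-t})=O(n^{1-t-4s(1+t)/a})=o(1)$. The two effects differ by an amount of order $n^{-2s(1+t)/a}$. This exponent tends to $4s/(4s+a)$ as $t$ decreases to $(a-4s)/(a+4s)$. ■
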